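\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Range}{Range}

\title{An elementary convergence proof for the augmented Lagrangian method
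with exact multipliers in composite $\ell_0$-$\ell_2$ regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren and Xiao recently introduced two augmented Lagrangian algorithms with exact
multipliers for least squares problems with a composite $\ell_0$-$\ell_2$ penalty.
Assuming bounded iterates, they used Kurdyka--{\L}ojasiewicz theory to prove linear
convergence to a KKT point when the transform has full row rank. For an arbitrary
transform they proved, under a further condition on the iterates, that accumulation
points are KKT points. We give one short, self-contained proof of both results.
It rests on an identity which shows that the merit function lies within a multiple
of the squared KKT residual of a fixed finite set of numbers. The proof needs neither
boundedness nor the further condition, and it gives linear convergence of the whole
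sequence for both algorithms.
\end{abstract}

\noindent\textbf{Keywords.} Augmented Lagrangian method, exact multipliers,
$\ell_0$-$\ell_2$ regularization, linear convergence.

\medskip
\noindent\textbf{AMS subject classifications.} 65F22, 65K05, 90C26.

\section{Introduction}\label{sec:1}

In many inverse problems the unknown is expected to be smooth and also sparse under
a linear transform, such as a difference operator. To promote both properties, Song
et al.\ \cite{SL20} proposed the model
\begin{equation}\label{model}
\min_{\bu\in\R^n}\ f(\bu)+\lambda\|W\bu\|_0+\frac{\beta}{2}\|W\bu\|^2,
\end{equation}
with $\lambda,\beta>0$ and $W\in\R^{m\times n}$. As in the convergence theory of
\cite{RX26}, we take $f(\bu)=\frac12\|A\bu-\bu_0\|^2$, where the matrix $A$ and the
data $\bu_0$ are arbitrary.

Song et al.\ solved \eqref{model} by an inexact augmented Lagrangian method. Ren and
Xiao \cite{RX26} replaced the usual multiplier update by a least squares multiplier,
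a device that goes back to Fletcher \cite{F70}, and obtained two algorithms. The
first, ALMEMfrr, is for $W$ of full row rank. Their main result is that its iterates,
if bounded, converge linearly to a critical point of a merit function $h$, and that
this limit is a KKT point \cite[Theorems 3.11 and 3.12]{RX26}. After a descent
estimate, their proof computes and bounds a subgradient of $h$. It then shows,
building on \cite{LP18,WP21}, that $h$ has Kurdyka--{\L}ojasiewicz (KL) exponent
$1/2$, verifies a continuity condition, and applies the abstract theorems of
\cite{AB10,AB13}. The second algorithm, ALMEMgc, allows any $W$ and is analyzed
separately. Its accumulation points are shown to be KKT points when the iterates are
bounded and the entries of $|W\bu^k|$ eventually avoid a certain interval
\cite[Theorems 3.2 and 3.16]{RX26}.

In this paper, we derive these convergence results from two lemmas, each of which
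covers both algorithms. The first says that $h$ decreases and that its decrease
controls the KKT residual. The second says that $h$ exceeds the value of one of
finitely many least squares problems by at most a multiple of the squared residual,
and never falls below that value. Together they give a contraction for the values of
$h$. We never differentiate the multiplier, and we use no subdifferential calculus,
KL theory or abstract convergence theorem. The two assumptions on the iterates become
unnecessary, and the linear rate extends to ALMEMgc.

Several ideas come from earlier work. The descent estimate in the first lemma is a
condensed form of the computations in \cite[Lemmas 3.4, 3.5, 3.14 and 3.15]{RX26},
and we prove it in full. Obtaining a linear rate from descent, a bound on the
remaining cost, and separation of the stationary values is the scheme of Luo and
Tseng \cite{LT92,LT93}. Splitting an $\ell_0$ problem into finitely many quadratic
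pieces is standard \cite{LP18,WP21}. The second lemma evaluates the objective at a
nearby feasible point. Wang, Yin and Zeng \cite{WY19} bound an augmented Lagrangian
from below in this way, and the same idea underlies the constraint dissolving
functions of Xiao, Liu and Toh \cite{XL24}, whose approximate agreement with
Fletcher's function is discussed in \cite[Section 4]{LS26}. Our observation is that
here the comparison is an exact identity, valid for both multiplier rules, which can
replace all of the nonsmooth analysis.

Our notation is as follows. We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\supp(\by)\subseteq[m]=\{1,\dots,m\}$ for the set of indices of the nonzero entries
of $\by$, and $\|\by\|_0$ for its cardinality. A subscript $\ci$ selects the entries
of a vector, or the columns of a matrix, with indices in $\ci$. The Moore--Penrose
inverse of $B$ is $B^\dagger$, so that $BB^\dagger$ and $B^\dagger B$ are the
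orthogonal projectors onto $\Range(B)$ and $\Range(B^\top)$.

Section \ref{sec:2} writes the two algorithms as one iteration. Section \ref{sec:3}
proves the two lemmas and the convergence theorems, and Section \ref{sec:4}
concludes.

\section{Augmented Lagrangian method with exact multipliers}\label{sec:2}

Let $F(\bu)=f(\bu)+\frac\beta2\|W\bu\|^2$. This is a nonnegative least squares
function with Hessian $Q=A^\top A+\beta W^\top W$. Problem \eqref{model} is
equivalent to
\begin{equation}\label{split}
\min_{\bu,\by}\ F(\bu)+\lambda\|\by\|_0\quad\text{s.t.}\quad W\bu=\by.
\end{equation}
A pair $(\bu,\by)$ is a KKT point of \eqref{split} if, for some $\bz\in\R^m$,
\begin{equation}\label{kkt}
\nabla F(\bu)+W^\top\bz=\bo,\qquad W\bu=\by,\qquad \bz_{\supp(\by)}=\bo.
\end{equation}
The last condition is the inclusion $\bz\in\partial\lambda\|\by\|_0$ of \cite{RX26}
written out. For $\rho>0$ the augmented Lagrangian is
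\[
L(\bu,\by,\bz)=F(\bu)+\lambda\|\by\|_0+\langle W\bu-\by,\bz\rangle
+\frac\rho2\|W\bu-\by\|^2.
\]
Each method of \cite{RX26} is specified by a matrix $B(\by)$, which depends only on
$\supp(\by)$, and by proximal weights $t_k>0$ and $s_k\ge0$. The multiplier and the
merit function are
\begin{equation}\label{zh}
\bz(\bu,\by)=-\big(B(\by)^\dagger\big)^\top\nabla F(\bu),\qquad
h(\bu,\by)=L\big(\bu,\by,\bz(\bu,\by)\big),
\end{equation}
and the iteration is Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{The two methods of \cite{RX26} in a common form}\label{alg}
\begin{description}
\item[\rm Step 0.] Choose $\bu^0$, and set $\by^0=W\bu^0$ and $k=0$.
\item[\rm Step 1.] With $\bz^k=\bz(\bu^k,\by^k)$, let
\begin{equation}\label{ustep}
\bu^{k+1}=\argmin_{\bu\in\R^n}\Big\{L(\bu,\by^k,\bz^k)
+\frac{t_k}{2}\|\bu-\bu^k\|^2\Big\}.
\end{equation}
\item[\rm Step 2.] Select
\begin{equation}\label{ystep}
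\by^{k+1}\in\argmin_{\by\in\R^m}\Big\{h(\bu^{k+1},\by)
+\frac{s_k}{2}\|\by-\by^k\|^2\Big\}.
\end{equation}
\item[\rm Step 3.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

\subsection{The method for full-row-rank $W$}
ALMEMfrr assumes that $W$ has full row rank and takes
\[
B(\by)=W,\qquad s_k=t_k.
\]
The multiplier does not depend on $\by$, and \eqref{ystep} is solved by hard
thresholding.

\subsection{The method for general $W$}
ALMEMgc allows any $W$ and takes
\[
B(\by)=W\text{ with the rows indexed by $\supp(\by)$ set to zero},\qquad s_k=0.
\]
Let $\ci=\supp(\by)$ and $\cc=[m]\setminus\ci$. The columns of $B(\by)^\dagger$
indexed by $\ci$ vanish, and \eqref{zh} reads $\bz_\ci=\bo$,
$\bz_\cc=-((W^\top)_\cc)^\dagger\nabla F(\bu)$, which is the rule of \cite{RX26}.
As in that paper, a sequence generated by the algorithm is one in which $\by^{k+1}$
attains the minimum in \eqref{ystep}.

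\section{Convergence analysis}\label{sec:3}

Every statement in this section applies to both methods. Write $B=B(\by)$ and
$P=B^\dagger B$. In both cases the rows in which $B$ and $W$ differ correspond to
zero columns of $B^\dagger$, so
\begin{equation}\label{proj}
B^\dagger W=P,\qquad \nabla F(\bu)+W^\top\bz(\bu,\by)=(I-P)\nabla F(\bu).
\end{equation}
We measure the violation of \eqref{kkt} by the residual
\[
R(\bu,\by)=\|\nabla F(\bu)+W^\top\bz\|+\|W\bu-\by\|+\|\bz_{\supp(\by)}\|,
\qquad \bz=\bz(\bu,\by).
\]
The values of $B,P,h,R$ at $(\bu^k,\by^k)$ are denoted by $B_k,P_k,h_k,R_k$, and
$\ci^k=\supp(\by^k)$.

Put $\kappa=\|Q\|+\|W\|^2+1$. Our only assumption is that, for some $c>0$ and all $k$,
\begin{equation}\label{par}
\rho\ge1,\qquad
\max\Big\{c,\ 4\big(\|P_kQ\|+\kappa\|Q\|\,\|B_k^\dagger\|^2\big)\Big\}\le t_k\le\rho.
\end{equation}
For ALMEMfrr this is exactly the parameter condition of \cite[Lemma 3.5]{RX26}. For
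ALMEMgc it follows from the condition of \cite[Lemma 3.15]{RX26}, which has the upper
bound $\|B_k^\dagger\|\|W\|\|Q\|$ in place of $\|P_kQ\|$ and takes a maximum over the
iterations.

\subsection{Estimates from the subproblems}
We begin with what the optimality of the two steps gives.

\begin{lemma}\label{lem:step}
Let $\{(\bu^k,\by^k)\}$ be generated by Algorithm \ref{alg} under \eqref{par}. Then
there is $\gamma_1>0$ such that
\begin{align}
h_k-h_{k+1}&\ge\frac c4\|\bu^{k+1}-\bu^k\|^2+\frac{s_k}{2}\|\by^{k+1}-\by^k\|^2
&&(k\ge0),\label{descent}\\
R_k^2&\le\gamma_1(h_{k-1}-h_{k+1})&&(k\ge1).\label{resid}
\end{align}
\end{lemma}

\begin{proof}
Fix $k$ and write $\bd=\bu^{k+1}-\bu^k$, $\br=W\bu^k-\by^k$ and
$\bp=\nabla F(\bu^k)+W^\top\bz^k$. A small change in the nonzero entries of $\by^k$
affects neither $\|\by^k\|_0$ nor the multiplier. Hence, for $k\ge1$, the minimality
of $\by^k$ in \eqref{ystep} gives
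\begin{equation}\label{yopt}
(\bz^k+\rho\br)_{\ci^k}=s_{k-1}(\by^k-\by^{k-1})_{\ci^k}.
\end{equation}
We claim that $\br\in\Range(B_k)$ and $W^\top\br=B_k^\top\br$. This is clear for
$k=0$, where $\br=\bo$, and for ALMEMfrr, where $B_k=W$ is surjective. For ALMEMgc,
\eqref{yopt} says that $\br_{\ci^k}=\bo$, so $\br=B_k\bu^k$ and the claim follows.

The optimality condition of \eqref{ustep} is therefore
\[
\bp+\rho B_k^\top\br=-(Q+\rho W^\top W+t_kI)\bd.
\]
The two terms on the left are orthogonal by \eqref{proj}, and the right side has norm
at most $\rho\kappa\|\bd\|$ by \eqref{par}. Each term thus obeys the same bound. Since
$\br=B_kB_k^\dagger\br=(B_k^\dagger)^\top B_k^\top\br$, we obtain
\begin{equation}\label{pr}
\|\bp\|\le\rho\kappa\|\bd\|,\qquad \|\br\|\le\kappa\|B_k^\dagger\|\,\|\bd\|.
\end{equation}

Moving from $\bu^k$ to $\bu^{k+1}$ with $\by^k$ fixed changes the multiplier by
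$-(B_k^\dagger)^\top Q\bd$. By \eqref{proj}, \eqref{pr} and \eqref{par},
\begin{align*}
h(\bu^{k+1},\by^k)-L(\bu^{k+1},\by^k,\bz^k)
&=-\langle B_k^\dagger(W\bd+\br),Q\bd\rangle
=-\langle\bd,P_kQ\bd\rangle-\langle B_k^\dagger\br,Q\bd\rangle\\
&\le\big(\|P_kQ\|+\kappa\|Q\|\,\|B_k^\dagger\|^2\big)\|\bd\|^2
\le\frac{t_k}{4}\|\bd\|^2.
\end{align*}
Comparing the minimizers in \eqref{ustep} and \eqref{ystep} with $\bu^k$ and $\by^k$
gives
\[
L(\bu^{k+1},\by^k,\bz^k)+\frac{t_k}{2}\|\bd\|^2\le h_k,\qquad
h_{k+1}+\frac{s_k}{2}\|\by^{k+1}-\by^k\|^2\le h(\bu^{k+1},\by^k).
\]
Adding these three inequalities and using $t_k\ge c$ proves \eqref{descent}.

Finally, for $k\ge1$, \eqref{yopt} and \eqref{pr} give
\[
R_k\le\kappa\big(\rho+(1+\rho)\|B_k^\dagger\|\big)\|\bd\|
+s_{k-1}\|\by^k-\by^{k-1}\|.
\]
There are finitely many possible matrices $B_k$, and $s_{k-1}^2\le\rho s_{k-1}$.
Squaring and applying \eqref{descent} at $k$ and $k-1$ proves \eqref{resid}.
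\end{proof}

\subsection{A two-sided bound for the merit function}
To each $\ci\subseteq[m]$ we attach a subspace and a number,
\[
V_\ci=\{\bv\in\R^n:\supp(W\bv)\subseteq\ci\},\qquad
\mu(\ci)=\lambda|\ci|+\min_{\bv\in V_\ci}F(\bv)\ge0.
\]
The minimum is attained because it is that of a linear least squares problem. The
next lemma compares $h$ with these finitely many numbers.

\begin{lemma}\label{lem:value}
There is $\gamma_2>0$ such that every $(\bu,\by)$ with
$\|Q\|\,\|B(\by)^\dagger\|^2\le\rho$ satisfies
\begin{equation}\label{sandwich}
0\le h(\bu,\by)-\mu(\supp(\by))\le\gamma_2R(\bu,\by)^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ci=\supp(\by)$, $B=B(\by)$, $\bz=\bz(\bu,\by)$ and $\br=W\bu-\by$, and put
\[
\be=B^\dagger\br,\qquad \bv=\bu-\be.
\]
Then $\bv\in V_\ci$. Indeed, for ALMEMfrr we have $WW^\dagger=I$, so $W\bv=\by$. For
ALMEMgc we have $B^\dagger\by=\bo$, so $\bv=(I-P)\bu$ and $B\bv=\bo$. By \eqref{zh},
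$\langle\br,\bz\rangle=-\langle\be,\nabla F(\bu)\rangle$, which is the linear term in
the expansion of $F(\bu-\be)$. As $F$ is quadratic, this gives the identity
\begin{equation}\label{identity}
h(\bu,\by)-\mu(\ci)=\Big[F(\bv)-\min_{V_\ci}F\Big]
+\frac12\Big[\rho\|\br\|^2-\langle\be,Q\be\rangle\Big].
\end{equation}
The second bracket lies between $0$ and $\rho R(\bu,\by)^2$ by the hypothesis on
$\rho$. The first is nonnegative, and it remains to bound it from above.

Let $\Pi$ be the orthogonal projector onto $V_\ci$ and $N=\Pi Q\Pi$. Let $\bar\bv$
minimize $F$ on $V_\ci$, and put $\bw=\bv-\bar\bv\in V_\ci$. Since
$\Pi\nabla F(\bar\bv)=\bo$, we have $\Pi\nabla F(\bv)=N\bw$ and
\[
F(\bv)-F(\bar\bv)=\tfrac12\langle\bw,N\bw\rangle
=\tfrac12\langle N\bw,N^\dagger N\bw\rangle
\le\tfrac12\|N^\dagger\|\,\|\Pi\nabla F(\bv)\|^2.
\]
The columns of $W^\top$ with indices outside $\ci$ are orthogonal to $V_\ci$, so
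\[
\Pi\nabla F(\bv)
=\Pi\big[(\nabla F(\bu)+W^\top\bz)-(W^\top)_\ci\,\bz_\ci-QB^\dagger\br\big].
\]
This vector has norm at most $(1+\|W\|+\|QB^\dagger\|)R(\bu,\by)$. The matrices $B$
and $N$ depend only on $\ci$, and we take for $\gamma_2$ the largest of the finitely
many resulting constants.
\end{proof}

\subsection{Convergence of Algorithm \ref{alg}}
We can now prove the main results, starting with the rate.

\begin{theorem}\label{thm:rate}
Let $\{(\bu^k,\by^k)\}$ be generated by ALMEMfrr or ALMEMgc under \eqref{par}. Then
there are a pair $(\bu^*,\by^*)$ with $W\bu^*=\by^*$ and constants $c_1>0$ and
$\tau\in(0,1)$ such that
\[
\|(\bu^k,\by^k)-(\bu^*,\by^*)\|\le c_1\tau^k\qquad\text{for all }k\ge0.
\]
\end{theorem}

\begin{proof}
By \eqref{par}, $\|Q\|\,\|B_k^\dagger\|^2\le\rho$, so \eqref{sandwich} holds at every
iterate. In particular $h_k\ge0$, and by \eqref{descent} the values $h_k$ decrease to
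a finite limit $h_\infty$. Then $R_k\to0$ by \eqref{resid}, and
$\mu(\ci^k)\to h_\infty$ by \eqref{sandwich}. Since $\mu$ takes finitely many values,
$\mu(\ci^k)=h_\infty$ for all large $k$.

Put $\Delta_k=h_k-h_\infty\ge0$ and $\gamma=\gamma_1\gamma_2$. For large $k$,
\eqref{sandwich} and \eqref{resid} now give
\[
\Delta_{k+1}\le\Delta_k\le\gamma_2R_k^2\le\gamma(\Delta_{k-1}-\Delta_{k+1}).
\]
Thus $\Delta_{k+1}\le\tau^4\Delta_{k-1}$ with $\tau=(\gamma/(1+\gamma))^{1/4}$, and so
$\Delta_k=O(\tau^{2k})$. By Lemma \ref{lem:step},
\[
\|\bu^{k+1}-\bu^k\|=O(\tau^k),\qquad \|W\bu^k-\by^k\|\le R_k=O(\tau^k).
\]
Summing the first bound shows that $\bu^k$ has a limit $\bu^*$ and that
$\|\bu^k-\bu^*\|=O(\tau^k)$. The second then gives $\|\by^k-W\bu^*\|=O(\tau^k)$.
A large enough $c_1$ also covers the finitely many initial indices.
\end{proof}

It remains to identify the limit.

\begin{theorem}\label{thm:limit}
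In the setting of Theorem \ref{thm:rate}, $\supp(\by^k)=\supp(\by^*)$ for all large
$k$, and $(\bu^*,\by^*)$ is a KKT point of \eqref{split}. It is also a local
minimizer of $h$, and hence a limiting critical point: $\bo\in\partial h(\bu^*,\by^*)$.
\end{theorem}

\begin{proof}
Let $\ci^*=\supp(\by^*)$. The multiplier $\bz(\bu,\by)$ is locally bounded, being
given by one of finitely many affine functions of $\bu$. As $W\bu^*=\by^*$, the
function $h(\bu,\by)-\lambda\|\by\|_0$ is therefore continuous at $(\bu^*,\by^*)$.
Moreover $\supp(\by)\supseteq\ci^*$ for $\by$ near $\by^*$. So on some neighborhood
$U$ of $(\bu^*,\by^*)$,
\begin{equation}\label{jump}
\supp(\by)\ne\ci^*\quad\Longrightarrow\quad h(\bu,\by)\ge h(\bu^*,\by^*)+\lambda/2.
\end{equation}
Comparing the minimizer $\by^k$ in \eqref{ystep} with $\by^*$ gives
\[
h_k\le h(\bu^k,\by^*)+\frac\rho2\|\by^*-\by^{k-1}\|^2\longrightarrow h(\bu^*,\by^*),
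\]
so \eqref{jump} forces $\ci^k=\ci^*$ for large $k$. On the pairs with a fixed support
$R$ is continuous. Hence $R(\bu^*,\by^*)=\lim R_k=0$, which is \eqref{kkt}.

Since $B(\by^*)=B_k$ for large $k$, Lemma \ref{lem:value} applies to every
$(\bu,\by)$ with $\supp(\by)=\ci^*$. It gives
$h(\bu,\by)\ge\mu(\ci^*)=h(\bu^*,\by^*)$, the equality because $R(\bu^*,\by^*)=0$.
Together with \eqref{jump}, this shows that $(\bu^*,\by^*)$ minimizes $h$ on $U$.
At a local minimizer, $\bo$ is by definition a regular subgradient, and therefore a
limiting one.
\end{proof}

\begin{remark}
For ALMEMfrr, Theorems \ref{thm:rate} and \ref{thm:limit} contain
\cite[Theorems 3.11 and 3.12]{RX26}, without the boundedness hypothesis. For ALMEMgc
they contain \cite[Theorem 3.16]{RX26}, without boundedness and without the
hypotheses of \cite[Theorem 3.2]{RX26}. Those hypotheses remain useful for a different
purpose, since they provide a minimizer of \eqref{ystep} in closed form. Note also
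that $h(\bu,W\bu)$ is the objective of \eqref{model}, so $\bu^*$ is a local minimizer
of the original model, in agreement with the description of KKT points in \cite{SL20}.
\end{remark}

\section{Concluding remarks}\label{sec:4}

Both exact multiplier methods of Ren and Xiao converge linearly to a KKT point under
their parameter conditions alone. Identity \eqref{identity} supplies the lower bound
that replaces boundedness of the iterates, the upper bound that replaces the KL
inequality, and the local minimality of the limit. The factor $\tau$ can be chosen to
depend only on $A$, $W$, $\beta$, $\rho$ and $c$. The constant $c_1$ is not explicit,
because the argument does not estimate the index from which the contraction holds.

\begin{thebibliography}{99}
\small

\bibitem{AB10}
H.~Attouch, J.~Bolte, P.~Redont and A.~Soubeyran,
\emph{Proximal alternating minimization and projection methods for nonconvex
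problems: an approach based on the Kurdyka--{\L}ojasiewicz inequality},
Math. Oper. Res., 35 (2010), pp.~438--457.

\bibitem{AB13}
H.~Attouch, J.~Bolte and B.~F. Svaiter,
\emph{Convergence of descent methods for semi-algebraic and tame problems: proximal
algorithms, forward-backward splitting, and regularized Gauss--Seidel methods},
Math. Program., 137 (2013), pp.~91--129.

\bibitem{F70}
R.~Fletcher,
\emph{A class of methods for nonlinear programming with termination and convergence
properties}, in Integer and Nonlinear Programming, J.~Abadie, ed., North-Holland,
Amsterdam, 1970.

\bibitem{LP18}
G.~Li and T.~K. Pong,
\emph{Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its
applications to linear convergence of first-order methods},
Found. Comput. Math., 18 (2018), pp.~1199--1232.

\bibitem{LS26}
P.~Liu, H.~Shen and X.~Jia,
\emph{A constraint dissolving method for generally constrained optimization over a
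nonconvex set}, arXiv:2611.04954, 2026.

\bibitem{LT92}
Z.-Q. Luo and P.~Tseng,
\emph{Error bound and convergence analysis of matrix splitting algorithms for the
affine variational inequality problem}, SIAM J. Optim., 2 (1992), pp.~43--54.

\bibitem{LT93}
Z.-Q. Luo and P.~Tseng,
\emph{Error bounds and convergence analysis of feasible descent methods: a general
approach}, Ann. Oper. Res., 46--47 (1993), pp.~157--178.

\bibitem{RX26}
H.~Ren and G.~Xiao,
\emph{An augmented Lagrangian method with exact multipliers for non-separable
composite $\ell_0$-$\ell_2$ regularization}, arXiv:2607.05073, 2026.

\bibitem{SL20}
J.~Song, J.~Li, Z.~Yao, K.~Ma and C.~Bao,
\emph{Zero norm based analysis model for image smoothing and reconstruction},
Inverse Problems, 36 (2020), no.~11.

\bibitem{WY19}
Y.~Wang, W.~Yin and J.~Zeng,
\emph{Global convergence of ADMM in nonconvex nonsmooth optimization},
J. Sci. Comput., 78 (2019), pp.~29--63.

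\bibitem{WP21}
Y.~Wu, S.~Pan and S.~Bi,
\emph{Kurdyka--{\L}ojasiewicz property of zero-norm composite functions},
J. Optim. Theory Appl., 188 (2021), pp.~94--112.

\bibitem{XL24}
N.~Xiao, X.~Liu and K.-C. Toh,
\emph{Dissolving constraints for Riemannian optimization},
Math. Oper. Res., 49 (2024), pp.~366--397.

\end{thebibliography}
\end{document}
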